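# A CHEEGER INEQUALITY OF OPTIMAL ORDER FOR FINITE MARKOV CHAINS WITHOUT REVERSIBILITY OR LAZINESS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider an irreducible aperiodic Markov chain on a finite set, not necessarily reversible or lazy. Let $\phi$ be its isoperimetric constant, and let $\ell$ be the smallest stationary probability that one step violates a cyclic partition of the state space. We prove that every eigenvalue $\lambda\ne1$ satisfies $1-|\lambda|\ge c\,\phi^2\ell(\phi+\ell)$, with $c$ an absolute constant, together with the corresponding bound on the $L^2$ relaxation time. This is optimal up to a constant factor for all orders of magnitude of $\phi$ and $\ell$. It follows from a comparison of the chain with its lazy version. We also obtain total variation bounds, and a dimension-free stability version of Frobenius' theorem for the eigenvalues within $c\phi^4$ of the unit circle. Applications are given to concentrated chains and to the Metropolis–Hastings dynamics.

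*Keywords:* Non-reversible Markov chain; eigenvalues; isoperimetric constant; periodicity; Perron–Frobenius theorem; mixing time

AMS 2020 Subject Classification: Primary 60J10; Secondary 15A42, 15B51, 65C05

## 1. Introduction

A Markov chain Monte Carlo method is useful only if its chain approaches equilibrium in a reasonable number of steps. An irreducible chain on a finite set converges exactly when it is aperiodic. One therefore expects two reasons for slow convergence: the chain is nearly reducible, or it is nearly periodic.

The first obstruction is measured by the isoperimetric constant, through Cheeger's inequality. The second is usually removed by assumption. Most authors make the chain *lazy*, so that it stays in place with probability $\frac12$. François [6], motivated by minimization with the Metropolis algorithm, found another way. If a reversible chain puts stationary mass at least $0.702$ on one state, then the isoperimetric constant controls the modulus of every non-trivial eigenvalue. He asked for similar results at lower levels of concentration.

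This raises a more general question. What must be added to the isoperimetric constant in order to control the whole spectrum of an arbitrary chain, and what is the best resulting inequality? For reversible chains the only danger is an eigenvalue near $-1$. In general an eigenvalue can approach any point of the unit circle, and it is not clear that a period is responsible.

This article shows that one further geometric constant suffices, and determines the optimal inequality up to an absolute factor. Section 2 reviews earlier work and presents the results, which are proved in Section 3. Section 4 treats concentrated chains and the Metropolis–Hastings dynamics. Section 5 is a short discussion.

## 2. Background and presentation of the main results

### 2.1. Previous results

Let $P=(p(x,y))$ be an irreducible transition matrix on a finite set $E$ with at least two elements. Let $\pi$ be its stationary distribution and $(X_t)$ the stationary chain. Put $Q(x,y)=\pi(x)p(x,y)$. The isoperimetric constant is

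$$\phi=\min_{0<\pi(S)\le1/2}\frac{Q(S,S^c)}{\pi(S)}. \tag{1}$$

It is within a factor 2 of the symmetric constant $\bar\phi$ used in [6].

Functions are complex valued, $\|\cdot\|$ is the norm of $L^2(\pi)$, and $\|\cdot\|_0$ is the operator norm on functions of mean zero. Let $\rho$ be the largest modulus of an eigenvalue other than 1. The *relaxation times* of $P$ and of its lazy version $L=(I+P)/2$ are

$$\tau=\min\{t\ge1:\|P^t\|_0\le\tfrac12\},\qquad \tau_L=\min\{t\ge1:\|L^t\|_0\le\tfrac12\}. \tag{2}$$

Up to constants, $1/\tau$ is the pseudo-spectral gap of [15]. The mixing time $t_{\rm mix}$ is the first $t$ with $\max_x\|P^t(x,\cdot)-\pi\|_{TV}\le\frac14$. The letters $c,C$ denote positive absolute constants.

Cheeger's inequality [10, 18], applied to $(P+P^*)/2$, gives $\operatorname{Re}\langle Pf,f\rangle\le(1-\phi^2/2)\|f\|^2$ for $f$ of mean zero. Hence $\|Lf\|^2\le(1-\phi^2/4)\|f\|^2$, and

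$$\tau_L\le7/\phi^2. \tag{3}$$

This is the classical bound for lazy non-reversible chains [13, 4, 2]. Without laziness, three kinds of results are available.

*Reversible chains.* The smallest eigenvalue can be bounded by odd cycles [3], and it is characterized by the bipartiteness ratio [19, 1]. The bound of [6] is $1-\rho^2\ge K_*^2\bar\phi^2$, where $K_*$ depends on the largest atom of $\pi$ and is positive when that atom is at least $0.702$. A weaker bound above $\frac12$ appears in [5].

*Singular values.* Modified isoperimetric constants control the contraction in a single step [14, 17]. Such contraction is not necessary for fast convergence. The shift register on $\{0,1\}^n$, $n\ge2$, which appends a random bit at each step, has $\|P\|_0=1$ and is exactly stationary after $n$ steps.

*A prescribed period.* Lange, Liu, Peyerimhoff and Post [9] proved Cheeger inequalities for Laplacians with cyclic signatures. Vadhan and Zhang [20] developed these for Markov chains. For each given $k$, closeness to period $k$ is related to the spectrum of a Hermitian matrix, the Laplacian rotated by a $k$th root of unity. This is the work closest to ours. To bound $\rho$ or $\tau$, one must handle all points of the unit circle at once, and must find the relevant $k$.

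### 2.2. Main results

For $k\ge1$, define

$$\ell_k=\min_{\chi:E\to\mathbb Z/k\mathbb Z}\mathrm P\big(\chi(X_1)\ne\chi(X_0)+1\big),\qquad \ell=\min_{k\ge2}\ell_k. \tag{4}$$

We call $\ell$ the *periodicity defect*. Like $\phi$, it involves only partitions of $E$ and the one-step flow $Q$. It vanishes exactly when $P$ is periodic.

The first result (Theorem 3.1) bounds the cost of removing laziness. For every irreducible aperiodic chain,

$$c\max\Big\{\tau_L,\frac1\ell\Big\}\le\tau\le C\min\Big\{\frac{\tau_L}{\ell^2},\frac{\tau_L^{3/2}}{\ell}\Big\}. \tag{5}$$

Its geometric form (Corollary 3.1) is

$$1-\rho\ge c\,\phi^2\ell(\phi+\ell). \tag{6}$$

Lazy chains have $\ell\ge\frac12$, and chains with an atom of mass $\alpha$ have $\ell\ge2\alpha-1$. Up to constants, (6) thus contains both the classical bound and that of [6]. Theorem 3.4 shows that (6) and the upper bound in (5) have the optimal order throughout the range of the parameters. In particular, when $\phi$ and $\ell$ are comparable, the correct power of $\phi$ is four.

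The second result (Theorem 3.2) describes the eigenvalues that escape the usual Cheeger bound. Only $O(1/\phi)$ eigenvalues lie within $c\phi^2$ of the unit circle, and they are simple. Those within $c\phi^4$ belong to a perturbed copy of a single group of roots of unity, and the chain nearly follows a cyclic partition of the corresponding length.

The third result (Theorem 3.3) is, with $\pi_{\min}=\min_x\pi(x)$,

$$\frac1{6\min\{\phi,\ell\}}\le t_{\rm mix}\le C\Big(\frac{\log(1/\pi_{\min})}{\phi^2}+\frac{\log(2/\phi)}{\phi^2\ell(\phi+\ell)}\Big). \tag{7}$$

So, in any family of irreducible chains for which $\log(1/\pi_{\min})$ is polynomially bounded, the mixing time is polynomially bounded if and only if $1/\phi$ and $1/\ell$ are. This extends the criterion of Sinclair and Jerrum [18] to chains that are neither reversible nor lazy.

## 3. Geometric inequalities for the spectrum of a general Markov chain

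### 3.1. Cheeger-like estimates

**Theorem 3.1.** *Let $P$ be irreducible and aperiodic, and put $\kappa=\ell(\ell+\tau_L^{-1/2})/\tau_L$. Then*

$$1-\rho\ge c\kappa\qquad\text{and}\qquad\max\Big\{\frac{\tau_L}8,\frac1{6\ell}\Big\}\le\tau\le\frac C\kappa. \tag{8}$$

**Corollary 3.1.** *Under the same assumptions, (6) holds, and*

$$\frac1{6\min\{\phi,\ell\}}\le\tau\le\frac C{\phi^2\ell(\phi+\ell)}. \tag{9}$$

*Proof.* In view of (3) and (8), only the lower bound involving $\phi$ remains. If $S$ attains (1), then

$$\tau\phi\,\pi(S)\ge\mathrm P(X_0\in S,\,X_\tau\notin S)\ge\tfrac12\pi(S)\pi(S^c)\ge\tfrac14\pi(S).\qquad\square$$

The proof of Theorem 3.1 needs five lemmas. Throughout, put

$$h=\sqrt{\tau_L}\ge1,\qquad \operatorname{sd}(g)=\|g-\pi(g)\|.$$

Let $e(\theta)$ be the point of the unit circle at an angle of $\theta$ full turns, and let $|\theta|_{\mathbb T}$ be the distance from $\theta$ to $\mathbb Z$. Then $4|\theta|_{\mathbb T}\le|e(\theta)-1|\le7|\theta|_{\mathbb T}$. Define

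$$\sigma=\min\{\|Pf-e(\theta)f\|:\ \theta\in\mathbb R,\ \|f\|=1,\ \pi(f)=0\}. \tag{10}$$

The first lemma is a discrete form of the Gearhart–Prüss argument [16].

**Lemma 3.1.** *One has $1-\rho\ge\sigma$. If $\sigma>0$, then $\tau\le48/\sigma$.*

*Proof.* The first claim follows by taking an eigenfunction in (10). Let $A$ be the restriction of $P$ to functions of mean zero, and let $s=1/(1+\sigma)$. For $|z|=1$,

$$(I-zA)^{-1}=\big[I+(1-s)z(I-zA)^{-1}A\big](I-szA)^{-1},$$

and the bracket has norm at most $1+(1-s)/\sigma\le2$. Apply Parseval's identity on the circle. For a unit vector $f$, since $\sigma\le2$,

$$\sum_{t\ge0}\|A^tf\|^2\le4\sum_{t\ge0}s^{2t}\|A^tf\|^2\le\frac4{1-s}\le\frac{12}\sigma.$$

The terms on the left are non-increasing. Hence $(t+1)\|A^t\|^2\le12/\sigma$. $\square$

Call $g$ a *$(\theta,\varepsilon)$-mode* if $\|g\|\le1$ and

$$\mathrm E\,|g(X_t)-e(t\theta)g(X_0)|^2\le2t\varepsilon\qquad\text{for all }t\ge0. \tag{11}$$

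It is a *unit* mode if $\|g\|=1$.

Suppose that $\|f\|=1$ and $\|Pf-e(\theta)f\|\le\varepsilon$. Then $\|P^tf-e(t\theta)f\|\le t\varepsilon$, and expanding the square in (11) shows that $f$ is a $(\theta,\varepsilon)$-mode. In particular, a unit eigenfunction with eigenvalue $|\lambda|e(\theta)$ is a $(\theta,1-|\lambda|)$-mode.

As in the classical proof of Frobenius' theorem [21], phases can be multiplied.

**Lemma 3.2.** *Let $f_i$ be a $(\theta_i,\varepsilon)$-mode for $1\le i\le j$. Then*

$$g=\Big(\min_i|f_i|\Big)\prod_i\frac{f_i}{|f_i|}, \tag{12}$$

*taken to be $0$ where some $f_i$ vanishes, is a $(\sum_i\theta_i,\,j^2\varepsilon)$-mode.*

*Proof.* As a function of any one of its $j$ complex arguments, (12) is the projection onto a disc followed by a rotation. It is therefore 1-Lipschitz in each argument. Multiplying the arguments by $e(t\theta_i)$ multiplies the value by $e(t\sum_i\theta_i)$. Minkowski's inequality now gives (11). $\square$

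When all $k$ factors equal $f$, the function (12) is denoted by $f^{[k]}$. It has the same modulus as $f$.

**Lemma 3.3.** *Every $(\xi,\eta)$-mode $g$ satisfies*

$$4|\xi|_{\mathbb T}\,|\pi(g)|\le\sqrt{2\eta}, \tag{13}$$

$$\operatorname{sd}(g)\le2h\sqrt\eta+7h|\xi|_{\mathbb T}. \tag{14}$$

*If $g$ is a unit mode, then also*

$$\big\|1-|g|\big\|^2\le8h^2\eta,\qquad\pi(|g|<\tfrac12)\le32h^2\eta. \tag{15}$$

*Proof.* Inequality (13) follows from $(1-e(\xi))\pi(g)=\mathrm E[g(X_1)-e(\xi)g(X_0)]$.

For (14), assume $|\xi|\le\frac12$. Let $B$ be binomial with parameters $\tau_L$ and $\frac12$, independent of the chain. Then $L^{\tau_L}g(X_0)=\mathrm E[g(X_B)\mid X_0]$. With $\omega=e(\xi\tau_L/2)$,

$$\begin{aligned}\|L^{\tau_L}g-\omega g\|&\le\big(\mathrm E|g(X_B)-e(B\xi)g(X_0)|^2\big)^{1/2}+\big(\mathrm E|e(B\xi)-\omega|^2\big)^{1/2}\\&\le h\sqrt\eta+\tfrac72h|\xi|.\end{aligned}$$

Projection onto the functions of mean zero shows that the left side is at least $\operatorname{sd}(g)/2$.

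Finally, any $u$ with $\|u\|=1$ and $\pi(u)\ge0$ satisfies

$$\|u-1\|^2=2(1-\pi(u))\le2\operatorname{sd}(u)^2. \tag{16}$$

The function $|g|$ is a $(0,\eta)$-mode. So (14), (16) and Markov's inequality give (15). $\square$

The next lemma is the key step. The frequency of a mode is always close to a fraction whose denominator is bounded in terms of $\tau_L$ alone, however small $\varepsilon$ is.

**Lemma 3.4.** *If a unit $(\theta,\varepsilon)$-mode exists, then there is a reduced fraction $n/k$ with*

$$1\le k\le33h,\qquad|\theta-n/k|\le\sqrt\varepsilon/2. \tag{17}$$

*Proof.* Dirichlet's approximation theorem gives coprime integers $n,k$ with $1\le k\le\lceil32h\rceil$ such that $\xi=k\theta-n$ satisfies $|\xi|\le1/(32h)$. We must show that $|\xi|\le k\sqrt\varepsilon/2$. This is immediate if $hk\sqrt\varepsilon>\frac18$.

Otherwise, let $f$ be the given mode. Then $g=f^{[k]}$ is a unit $(\xi,k^2\varepsilon)$-mode, and (14) gives $\operatorname{sd}(g)\le\frac14+\frac7{32}\le\frac12$. Hence $|\pi(g)|\ge\sqrt3/2$, and (13) gives $|\xi|\le k\sqrt{\varepsilon/6}$. $\square$

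A mode is turned into a partition by cutting the circle into $k$ random sectors, as in [9]. Here the cuts are placed where the phase is unlikely to lie. This yields a bound that is linear in $\varepsilon$.

**Lemma 3.5.** *Let $f$ be a unit $(\theta,\varepsilon)$-mode, and let $n/k$ be a reduced fraction with $|\theta-n/k|\le\sqrt\varepsilon/2$. Then*

$$\ell_k\le64h^2\varepsilon+\min\big\{\tfrac52k\sqrt\varepsilon,\ 55hk^2\varepsilon\big\}. \tag{18}$$

*Proof.* Put $g=f^{[k]}$ and $\xi=k\theta-n$. After multiplying $f$ by a constant of modulus one, we may assume $\pi(g)\ge0$. Write $f=|f|e(\psi)$ with $\psi$ real, so that $g=|f|e(k\psi)$.

By (14), $\operatorname{sd}(g)\le6hk\sqrt\varepsilon$. On the set $F=\{|k\psi|_{\mathbb T}\ge\frac18\}$ one has $|g-1|^2\ge\frac12$. So (16) gives

$$\pi(F)\le144h^2k^2\varepsilon. \tag{19}$$

Let $G$ be the event that $|f(X_0)|$ and $|f(X_1)|$ are both at least $\frac12$. By (15), $\mathrm P(G^c)\le64h^2\varepsilon$. Let $Y\in[-\frac12,\frac12]$ be congruent to $\psi(X_1)-\psi(X_0)-\theta$ modulo 1. On $G$,

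$$|f(X_1)-e(\theta)f(X_0)|^2\ge|f(X_0)|\,|f(X_1)|\,|e(Y)-1|^2\ge4Y^2.$$

Thus $\mathrm E[Y^2;G]\le\varepsilon/2$, and $D=kY+\xi$ satisfies

$$\mathrm E[D^2;G]^{1/2}\le\tfrac54k\sqrt\varepsilon. \tag{20}$$

Let $U$ be uniform on $[\frac14,\frac34]$ and independent of the chain. Define $\chi(x)=\lfloor k\psi(x)+U\rfloor$ modulo $k$. With $v=k\psi(X_0)$,

$$\chi(X_1)-\chi(X_0)-n\equiv\lfloor v+D+U\rfloor-\lfloor v+U\rfloor\pmod k.$$

Given $(X_0,X_1)$, the two integer parts differ with probability at most $2|D|$. They cannot differ if $X_0\notin F$ and $|D|<\frac18$. The same probability is therefore also at most $2|D|\mathbf 1_F(X_0)+16D^2$.

Integrate over $G$, using (19), (20) and the Cauchy–Schwarz inequality. The first estimate gives $\frac52k\sqrt\varepsilon$. The second gives $30hk^2\varepsilon+25k^2\varepsilon$. So for some value of $U$, the probability that $\chi(X_1)\ne\chi(X_0)+n$ is at most the right side of (18). It remains to multiply $\chi$ by the inverse of $n$ modulo $k$. $\square$

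*Proof of Theorem 3.1.* By Lemma 3.1, the two bounds involving $\kappa$ follow from

$$\ell(\ell+1/h)\le7\cdot10^4\,h^2\sigma. \tag{21}$$

The left side is at most 2, so we may assume $h\sqrt\sigma<\frac16$. Let $(f,\theta)$ attain (10), and take $n/k$ from Lemma 3.4 with $\varepsilon=\sigma$. If $k=1$, then (14) gives $1=\operatorname{sd}(f)\le6h\sqrt\sigma<1$. Hence $2\le k\le33h$. Lemma 3.5 now gives both

$$\ell\le100\,h\sqrt\sigma\qquad\text{and}\qquad\ell\le6\cdot10^4\,h^3\sigma,$$

and (21) follows.

For the lower bounds, let $B$ be binomial with parameters $8\tau$ and $\frac12$. By symmetry and Chebyshev's inequality, $\|L^{8\tau}\|_0\le\mathrm P(B<2\tau)+\frac14\le\frac12$. Thus $\tau_L\le8\tau$.

Next let $(k,\chi)$ attain $\ell$. Put $\theta=\lfloor k/2\rfloor/k\in[\frac13,\frac12]$ and $u=e(\theta\chi)$. Then $u(X_t)=e(t\theta)u(X_0)$ outside an event of probability at most $t\ell$. Taking $t=1$ gives $\sqrt3\,|\pi(u)|\le2\ell$. Taking $t=\tau$ gives

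$$1-2\tau\ell\le|\langle P^\tau u,u\rangle|\le\tfrac12+\tfrac12|\pi(u)|^2\le\tfrac12+\tfrac23\ell^2.$$

Therefore $3\tau\ell\ge\frac12$. $\square$

### 3.2. Eigenvalues near the unit circle

Eigenvalues are counted with their algebraic multiplicity.

**Theorem 3.2.** *Let $P$ be irreducible.*

(i) *Any two eigenvalues satisfy $|\lambda+\lambda'|\le2-1/(12\tau_L)$. The eigenvalues of modulus at least $1-1/(48\tau_L)$ are simple and at least $1/(3\sqrt{\tau_L})$ apart. There are at most $C\sqrt{\tau_L}$ of them.*

(ii) *Let $0\le\varepsilon\le10^{-10}\tau_L^{-2}$. There are an integer $1\le d\le33\sqrt{\tau_L}$ and distinct simple eigenvalues $\mu_0,\dots,\mu_{d-1}$ such that*

$$\ell_d\le C\tau_L^{3/2}\varepsilon,\qquad1-|\mu_j|\le410\,d^2\varepsilon,\qquad|\mu_j-e(j/d)|\le33\,d\sqrt\varepsilon. \tag{22}$$

*Every eigenvalue of modulus at least $1-\varepsilon$ is one of the $\mu_j$.*

By (3), part (ii) applies whenever $\varepsilon\le c\phi^4$, and then $d\le C/\phi$ and $\ell_d\le C\varepsilon/\phi^3$. For $\varepsilon=0$ it is Frobenius' description of the peripheral spectrum.

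The proof uses the contractions

$$M_\theta=\Big(\frac{I+e(-\theta)P}2\Big)^{\tau_L}.$$

**Lemma 3.6.** *For every $\theta$, the second singular value of $M_\theta$ is at most $\sqrt{11/12}$.*

*Proof.* Let $f_1,f_2$ be orthonormal, and let $(z_1,z_2)$ be uniform on the unit sphere of $\mathbb C^2$. Since $|z_1|^2$ is uniform on $[0,1]$, the average of $\pi(|z_1f_1+z_2f_2|)$ equals

$$\tfrac23\,\pi\big(\sqrt{|f_1|^2+|f_2|^2}\big)\le\tfrac23\sqrt2.$$

So every two-dimensional subspace contains a unit vector $f$ with $\operatorname{sd}(|f|)^2\ge\frac19$. Since $|M_\theta f|\le L^{\tau_L}|f|$ pointwise,

$$\|M_\theta f\|^2\le1-\tfrac34\operatorname{sd}(|f|)^2\le\tfrac{11}{12}.$$

The min–max principle concludes the proof. $\square$

**Lemma 3.7.** *Let $g$ be a $(\xi,\eta)$-mode with $\|g\|\ge0.99$ and $\tau_L\eta\le10^{-6}$. Then $P$ has an eigenvalue $\lambda$ with $1-|\lambda|\le410\eta$ and $|\lambda-e(\xi)|\le29\sqrt\eta$.*

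*Proof.* Put $\beta=\tau_L\eta$ and $u=g/\|g\|$. Averaging (11) over a binomial time gives $\operatorname{Re}\langle M_\xi g,g\rangle\ge\|g\|^2-\beta/2$. With respect to $\mathbb Cu\oplus u^\perp$, write

$$M_\xi=\begin{pmatrix}z_0&v^*\\w&N\end{pmatrix}.$$

Then $|z_0|\ge1-\beta$. Since $M_\xi$ is a contraction, $\|v\|^2$ and $\|w\|^2$ are at most $2\beta$.

Removing the off-diagonal blocks changes singular values by at most $\sqrt{2\beta}$. So Lemma 3.6 gives $\min\{|z_0|,\|N\|\}\le0.96$, that is, $\|N\|\le0.96$.

On the disc $|z-z_0|\le100\beta$ we have $\|(z-N)^{-1}\|\le50$. The continuous map $z\mapsto z_0+v^*(z-N)^{-1}w$ thus sends this disc into itself. A fixed point is an eigenvalue of $M_\xi$ of modulus at least $1-101\beta$. Hence some eigenvalue $\lambda$ of $P$ satisfies

$$1-\frac{1-|\lambda|^2}2-\frac{|\lambda-e(\xi)|^2}4=\Big|\frac{1+e(-\xi)\lambda}2\Big|^2\ge(1-101\beta)^{2/\tau_L}\ge1-205\eta.\qquad\square$$

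*Proof of Theorem 3.2.* (i) Choose $\theta$ with $e(-\theta)(\lambda+\lambda')=|\lambda+\lambda'|$. Bound each $|1+e(-\theta)\lambda|$ from below by the real part, and use Bernoulli's inequality. The two corresponding eigenvalues of $M_\theta$ then have a product of modulus at least $1-\frac12\tau_L(2-|\lambda+\lambda'|)$.

By Weyl's inequality, this modulus is at most the product of the two largest singular values. By Lemma 3.6 it is thus at most $\sqrt{11/12}\le1-\frac1{24}$, which proves the first claim. The parallelogram identity gives the separation, and simplicity and the count follow.

(ii) Put $\zeta=h^2\sqrt\varepsilon\le10^{-5}$. Each eigenvalue of modulus at least $1-\varepsilon$ provides a unit $(\theta,\varepsilon)$-mode, and a fraction $n/k$ as in (17). Let $d$ be the order of the cyclic subgroup of $\mathbb R/\mathbb Z$ generated by these fractions.

Suppose that $\xi_0$ is a sum of $j$ of the fractions, with repetitions allowed and $1\le j\le66h$. Lemma 3.2 gives a $(\xi,j^2\varepsilon)$-mode $g$ such that

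$$|\xi-\xi_0|_{\mathbb T}\le j\sqrt\varepsilon/2,\qquad\|g\|\ge1-\sqrt{8jh^2\varepsilon}\ge0.99. \tag{23}$$

The norm bound follows from (15) and $(1-\min_i|f_i|)^2\le\sum_i(1-|f_i|)^2$.

*The order $d$.* Adjoin the fractions one at a time, and suppose that at some step the order first exceeds $33h$. In a finite group, every element is a sum of fewer generators than the order of the group. Since the new fraction has order at most $33h$, every element of the new group is a sum of at most $66h$ fractions.

The new group contains some $\xi_0\in[1/(66h),1/(33h)]$. For the associated mode, (14) gives $\operatorname{sd}(g)\le\frac7{33}+363\zeta\le0.22$. Hence $|\pi(g)|\ge0.9$. By (13) and (23),

$$\xi_0\le26h\sqrt\varepsilon+33h\sqrt\varepsilon=59\zeta/h<1/(66h).$$

This contradiction shows that $d\le33h$.

*The partition.* Let $\mathcal K$ be the set of denominators, whose least common multiple is $d$. For each $k\in\mathcal K$ take a map $\chi_k$ attaining $\ell_k$. Each maximal prime power dividing $d$ divides some $k\in\mathcal K$; reduce that $\chi_k$ modulo the prime power. The Chinese remainder theorem combines these reductions into a map to $\mathbb Z/d\mathbb Z$, which advances by one whenever all the $\chi_k$ do. By (18),

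$$\ell_d\le\sum_{k\in\mathcal K}\ell_k\le\sum_{k\mid d}(64h^2+55hk^2)\varepsilon\le(64h^2d+110hd^2)\varepsilon\le Ch^3\varepsilon.$$

*The eigenvalues.* Put $\mu_0=1$. For $0<j<d$, the point $j/d$ is a sum of at most $d$ fractions. By (23) and Lemma 3.7 with $\eta=d^2\varepsilon$, there is an eigenvalue $\mu_j$ satisfying (22).

Now $33d\sqrt\varepsilon\le0.011/h$, while distinct $d$th roots of unity are at least $0.12/h$ apart. So the $\mu_j$ are distinct. They lie in the annulus of part (i), and are therefore simple. Finally, an eigenvalue of modulus at least $1-\varepsilon$ lies within $4\sqrt\varepsilon$ of some $e(j/d)$, by (17). It equals $\mu_j$ by the separation in part (i). $\square$

### 3.3. Convergence in total variation

The direct passage from $L^2$ to total variation would multiply $\tau$ by $\log(1/\pi_{\min})$. In fact this factor is needed only in front of $\tau_L$.

**Theorem 3.3.** *Let $P$ be irreducible and aperiodic. Then*

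$$t_{\rm mix}\le C\big(\tau_L\log(1/\pi_{\min})+\tau\log(2\tau_L)\big), \tag{24}$$

*and (7) holds.*

*Proof.* Put $K_0=(48\tau_L)^4$. Let $\nu$ be a measure of mass at most 1, with $\nu\le K\pi$ and $K\ge K_0$. Put $t=\tau_L\lceil2\log_2K\rceil$. The density of $\nu$ has norm at most $\sqrt K$, so

$$\sum_y|\nu L^t(y)-\nu(E)\pi(y)|\le1/K.$$

Hence the set $A=\{\nu L^t>2\pi\}$ satisfies $\nu L^t(A)\le2/K$.

Write $\nu L^t=\sum_{b=0}^tw_b\,\nu P^b$ with binomial weights $w_b$. The indices with $w_b\ge1/(2t+2)$ carry at least half of the weight. For one of them, $\nu P^b(A)\le4/K$. Outside $A$, this measure satisfies

$$\nu P^b\le4(t+1)\pi\le16\tau_L(\log_2K)\,\pi\le\sqrt K\,\pi.$$

Thus, in at most $3\tau_L\log_2K$ steps of $P$, the bound $K$ improves to $\sqrt K$, after discarding mass at most $4/K$.

Start from a point mass with $K=1/\pi_{\min}$, and repeat until $K<K_0$. This takes at most $6\tau_L\log_2(1/\pi_{\min})$ steps and discards mass at most $8/K_0\le\frac18$. After $i\tau$ further steps, the total variation distance is at most $\frac18+2^{-i-1}\sqrt{K_0}$. The distance is non-increasing in time, so (24) follows. With (3) and (9), this gives the upper bound in (7).

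The bound $t_{\rm mix}\ge1/(4\phi)$ is standard [11, Chapter 7]. Let $\chi$ attain $\ell$, let $t=t_{\rm mix}\ge1$, and let $X,X'$ be independent with law $\pi$. For $s\in\{t,t+1\}$, the event $\chi(X')-\chi(X)=s$ has probability at least $\frac34-s\ell$. These two events are disjoint. So $(2t+1)\ell\ge\frac12$, and $t\ge1/(6\ell)$. $\square$

For example, consider simple random walk on an aperiodic directed graph with $n$ vertices, all in- and out-degrees equal to a fixed number, and $\phi$ bounded below. Counting the reachable vertices shows that $t_{\rm mix}$ is at least of order $\log n$. So (7) determines the order of the mixing time: it is $\log n+1/\ell$.

### 3.4. Optimality

Write $\asymp$ for equality up to absolute constant factors.

**Theorem 3.4.** *For every integer $k\ge3$ and every $b\in(0,1]$, there is an irreducible aperiodic chain with*

$$\phi\asymp\frac1k,\qquad\tau_L\asymp k^2,\qquad\ell\asymp b,\qquad1-\rho\asymp\frac1\tau\asymp\phi^2\ell(\phi+\ell). \tag{25}$$

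*Proof.* Let $m=\min\{k,\lfloor1/b\rfloor\}$ and $E=\mathbb Z/km\mathbb Z$. Split $E$ into the $k$ blocks $\{jm,\dots,jm+m-1\}$. Since $b\le1/m$, there is $s\in(0,1]$ with $s/(1+(m-1)s)=b$. Let $w(x)=1$ if $m$ divides $x$, and $w(x)=s$ otherwise.

Let $R$ move from $x$ to each of $x\pm1$ with probability $s/(4w(x))$, and otherwise stay at $x$. It is reversible with respect to $\pi\propto w$. Let $P$ be a step of $R$ followed by translation by $m$. Then $\pi$ is stationary for $P$, and

$$Q(x,x+m\pm1)=\frac b{4k},\qquad Q(x,x+m)\ge\frac{\pi(x)}2\ge\frac b{2k}. \tag{26}$$

*The periodicity defect.* The block index is a map to $\mathbb Z/k\mathbb Z$ that fails to advance by one with probability $b/2$.

Conversely, let $\chi$ take values in any cyclic group of order at least 2. Fix $j$, and consider the transitions $y\to y+m-1$ and $y-1\to y+m-1$ for $jm<y\le jm+m$. If $\chi$ advanced by one on all of them, then $\chi(y)=\chi(y-1)$ for these $y$, and so $\chi(jm+m)=\chi(jm)$. This is impossible, because $jm\to jm+m$ is one of these transitions. The $k$ families of transitions are disjoint, so $b/4\le\ell\le b/2$.

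*The isoperimetric constant.* A union of $\lfloor k/2\rfloor$ consecutive blocks gives $\phi\le6/k$.

Conversely, let $0<\pi(S)\le\frac12$. Call a residue class modulo $m$ *mixed* if it meets both $S$ and $S^c$. Each class is a cycle of length $k$ under $x\to x+m$. By (26), a mixed class contributes at least $1/(2k)$ times its mass to $Q(S,S^c)$. If the mixed classes have total mass at least $\pi(S)/2$, then $Q(S,S^c)\ge\pi(S)/(4k)$.

Otherwise, the classes inside $S$ have total mass at least $\pi(S)/2$, and so do the classes inside $S^c$. One of these two families avoids the class of 0, whence $\pi(S)/2\le(m-1)b\le kb$. Moreover, every block contains neighbours $y-1,y$ of which exactly one is in $S$. One of their transitions to $y+m-1$ crosses the boundary of $S$. Therefore

$$2Q(S,S^c)=Q(S,S^c)+Q(S^c,S)\ge b/4\ge\pi(S)/(8k).$$

In both cases $\phi\ge1/(16k)$. Since $\phi$ and $\ell$ are positive, $P$ is irreducible and aperiodic.

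*The spectrum.* The functions with $f(x+m)=e(1/k)f(x)$ have mean zero. They form an $R$-invariant subspace, on which $P=e(1/k)R$. This subspace contains the unit vector $f(x)=e(x/(km))$, and

$$\langle(I-R)f,f\rangle=km\cdot\frac b{4k}\,\Big|e\Big(\frac1{km}\Big)-1\Big|^2\le\frac{13b}{mk^2}.$$

Since $R$ is self-adjoint and positive semidefinite, $P$ has an eigenvalue $\lambda e(1/k)$ with $0\le\lambda\le1$ and

$$1-\lambda\le\frac{13b}{k^2}\Big(\frac1k+2b\Big)\le C\phi^2\ell(\phi+\ell).$$

One always has $\rho^\tau\le\frac12$, and hence $1/\tau\le2(1-\rho)$. With Corollary 3.1, this proves the last part of (25).

The corresponding eigenvalue of $L$ has real part at least $1-C/k^2$, so $\tau_L\ge ck^2$. The reverse bound is (3). $\square$

## 4. Application to concentrated chains and to the Metropolis–Hastings dynamics

To use Corollary 3.1 one needs a lower bound on $\ell$. Define the mean holding probability and the *imbalance* of $\pi$ by

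$$r=\sum_xQ(x,x),\qquad\iota(\pi)=\inf\Big(\max_j\pi(S_j)-\min_j\pi(S_j)\Big). \tag{27}$$

The infimum runs over partitions of $E$ into $k\ge2$ possibly empty sets $S_j$.

**Theorem 4.1.** *Let $P$ be irreducible.*

(i) *One has $\ell\ge\iota(\pi)$. Hence $1-\rho\ge c\,\iota(\pi)^2\phi^2$.*

(ii) *Suppose that a random closed walk follows transitions of $P$ in either direction, and always makes exactly one more forward step than backward steps. If it uses each transition $(x,y)$ with probability at most $A\,Q(x,y)$, then $\ell\ge1/A$.*

(iii) *One has $\ell\ge r$ and $1-\rho\ge r/(100\tau_L)$. In particular, if some state has mass $\alpha>\frac12$, then*

$$1-\rho\ge(2\alpha-1)\phi^2/700. \tag{28}$$

*Proof.* Let $\chi$ attain $\ell$, and put $S_j=\chi^{-1}(j)$.

(i) The number $\ell$ is at least the total variation distance between the laws of $\chi(X_1)$ and $\chi(X_0)+1$. This distance is $\sum_j(\pi(S_j)-\pi(S_{j+1}))^+\ge\iota(\pi)$.

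(ii) If $\chi$ advanced by one on every transition of the walk, summing the increments would give $1\equiv0$ modulo $k$. So the walk always uses a transition on which $\chi$ fails, and $1\le A\ell$.

(iii) The map $\chi$ fails at every holding step, so $\ell\ge r$. We show that $\sigma\ge r/(100h^2)$, and may assume $64h^2\sigma\le r$.

Let $(f,\theta)$ attain (10). By (14), $1\le\frac14+7h|\theta|_{\mathbb T}$, so $|\theta|_{\mathbb T}\ge1/(10h)$. By (15), the event that $X_1=X_0$ and $|f(X_0)|\ge\frac12$ has probability at least $r/2$. Restricting (11) with $t=1$ to this event gives $\sigma\ge r|\theta|_{\mathbb T}^2$, as required.

Finally, a state $x$ of mass $\alpha$ has $Q(x,x)\ge2\alpha-1$. So (28) follows from (3). $\square$

Part (ii) is a non-reversible counterpart of the odd-cycle method of [3]. As in the comparison theorem of [6], the lengths of the paths do not appear.

Part (i) identifies the role of concentration. A bound $1-\rho\ge c(\pi)\phi^2$, with $c(\pi)>0$, holds for all irreducible chains with stationary law $\pi$ if and only if $E$ cannot be split into two or more sets of equal mass. Indeed, if there is no such splitting, then $\iota(\pi)>0$. If there is one, the chain that moves from $S_j$ to a $\pi$-distributed point of $S_{j+1}$ is irreducible and periodic. In particular, the threshold $\frac12$ in (28) cannot be lowered for general chains.

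For the Metropolis–Hastings dynamics there is no threshold. Let $H\ge0$ vanish only at $x_*$, and put $\Delta=\min_{x\ne x_*}H(x)$. Let $\pi_T\propto\exp(-H/T)$. Let $P_T$ be irreducible and reversible with respect to $\pi_T$, and suppose that

$$p_T(x,y)\le q(x,y)\min\{1,\pi_T(y)/\pi_T(x)\},\qquad x\ne y,$$

for a stochastic matrix $q$. This covers all the acceptance rules considered in [6].

**Corollary 4.1.** *At every temperature $T>0$, with $\alpha=\pi_T(x_*)$ and $\lambda_2$ the second largest eigenvalue of $P_T$,*

$$1-\rho(P_T)\ge\frac{\alpha\,(1-\exp(-\Delta/T))}{400}\,(1-\lambda_2). \tag{29}$$

*Proof.* The chain leaves $x_*$ with probability at most $\exp(-\Delta/T)$. So $r\ge\alpha(1-\exp(-\Delta/T))$. By reversibility, $\|L\|_0=(1+\lambda_2)/2$, which gives $\tau_L\le4/(1-\lambda_2)$. Apply Theorem 4.1(iii). $\square$

## 5. Discussion

Corollary 4.1 gives the extension to lower confidence levels requested in [6]. At low temperature, $1-\lambda_2$ has order $\exp(-m_*/T)$, where $m_*$ is the least total elevation gain [7]. Inequality (29) transfers this order to $1-\rho$, whereas [6] obtains $\exp(-2m_*/T)$. The smallest non-zero energy difference between neighbours, on which the estimates of [8] depend, does not appear.

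The factor $\phi+\ell$ in (6) comes from non-reversibility. For a reversible chain, a negative eigenvalue has frequency $\frac12$. Lemma 3.5 with $k=2$ and Cheeger's inequality then give $1-\rho\ge c\phi^2\ell$. The chains of Theorem 3.4 are slower because their approximate period is as large as $1/\phi$.

The two-sided statements concern $\tau$ and $t_{\rm mix}$ rather than $\rho$, and this is unavoidable. Mehta and Schulman [12] constructed chains with arbitrarily small $\phi$ whose non-trivial eigenvalues all vanish.

Two points remain open. The absolute constants have not been optimized, and for reversible chains with an atom of mass close to 1 the constant of [6] is much better. Also, we have not determined whether the factor $\log(2/\phi)$ in (7) is necessary.

## References

[1] Bauer, F. and Jost, J. (2013). Bipartite and neighborhood graphs and the spectrum of the normalized graph Laplace operator. *Comm. Anal. Geom.* **21**, 787–845.

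[2] Chung, F. (2005). Laplacians and the Cheeger inequality for directed graphs. *Ann. Combin.* **9**, 1–19.

[3] Diaconis, P. and Stroock, D. (1991). Geometric bounds for eigenvalues of Markov chains. *Ann. Appl. Prob.* **1**, 36–61.

[4] Fill, J. A. (1991). Eigenvalue bounds on convergence to stationarity for nonreversible Markov chains, with an application to the exclusion process. *Ann. Appl. Prob.* **1**, 62–87.

[5] François, O. (1999). On the spectral gap of a time reversible Markov chain. *Prob. Eng. Inform. Sci.* **13**, 95–101.

[6] François, O. (2000). Geometric inequalities for the eigenvalues of concentrated Markov chains. *J. Appl. Prob.* **37**, 15–28.

[7] Holley, R. and Stroock, D. (1988). Simulated annealing via Sobolev inequalities. *Commun. Math. Phys.* **115**, 553–569.

[8] Ingrassia, S. (1994). On the rate of convergence of the Metropolis algorithm and Gibbs sampler by geometric bounds. *Ann. Appl. Prob.* **4**, 347–389.

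[9] Lange, C., Liu, S., Peyerimhoff, N. and Post, O. (2015). Frustration index and Cheeger inequalities for discrete and continuous magnetic Laplacians. *Calc. Var. Partial Differential Equations* **54**, 4165–4196.

[10] Lawler, G. F. and Sokal, A. D. (1988). Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality. *Trans. Amer. Math. Soc.* **309**, 557–580.

[11] Levin, D. A. and Peres, Y. (2017). *Markov Chains and Mixing Times*, 2nd edn. American Mathematical Society, Providence, RI.

[12] Mehta, J. C. and Schulman, L. J. (2019). Edge expansion and spectral gap of nonnegative matrices. arXiv:1909.12497.

[13] Mihail, M. (1989). Conductance and convergence of Markov chains: a combinatorial treatment of expanders. In *Proc. 30th IEEE Symp. Foundations of Computer Science*, pp. 526–531.

[14] Montenegro, R. and Tetali, P. (2006). Mathematical aspects of mixing times in Markov chains. *Found. Trends Theoret. Comput. Sci.* **1**, 237–354.

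[15] Paulin, D. (2015). Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electron. J. Prob.* **20**, no. 79.

[16] Prüss, J. (1984). On the spectrum of $C_0$-semigroups. *Trans. Amer. Math. Soc.* **284**, 847–857.

[17] Ruotolo, J. and Vadhan, S. (2025). Singular values versus expansion in directed and undirected graphs. arXiv:2508.17539.

[18] Sinclair, A. and Jerrum, M. (1989). Approximate counting, uniform generation and rapidly mixing Markov chains. *Inform. and Comput.* **82**, 93–133.

[19] Trevisan, L. (2012). Max cut and the smallest eigenvalue. *SIAM J. Comput.* **41**, 1769–1786.

[20] Vadhan, S. and Zhang, J. (2026). Finding nearly-periodic components in digraphs and Markov chains from the spectrum of rotated Laplacian matrices. arXiv:2607.11333.

[21] Wielandt, H. (1950). Unzerlegbare, nicht negative Matrizen. *Math. Z.* **52**, 642–648.
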